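\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amssymb,mathtools,amsthm,booktabs,tabularx}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Scaf}{\textnormal{\textsc{SCAFFOLD}}}
\newcommand{\FedAvg}{\textnormal{\textsc{FedAvg}}}
\DeclareMathOperator{\spn}{span}

\title{Characterizing the Optimal Client-Independent Stationary Bias\\
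of Local Updates in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local gradient steps displace the stationary mean of federated learning by an amount that no number of clients can average away. Tang and Peng showed that for \FedAvg{} and \Scaf{} this displacement has order $\gamma^2H$, where $\gamma$ is the step size and $H$ counts the gradient calls per client and round. How much of it can a better method remove? We answer this question up to absolute constants for stateless clients followed by model averaging, uniformly in the dimension. A client may run any adaptive, nonlinear, randomized procedure that is rotation equivariant, contracts at the rate of \FedAvg{}, and enlarges its mean-square update bound by a factor of order $K$ at most. Consider $\mu$-strongly convex objectives with $Q$-Lipschitz Hessian and additive noise bounded by $\sigma$. For small steps, when the required contraction is beyond the reach of minibatch SGD, the optimal worst-case client-independent bias is
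$\Theta\bigl(Q\sigma^2\gamma^2H^{2/3}/(\mu\sqrt K)\bigr)$.
A reflected local update attains this bound and has no client-independent bias under symmetric noise. Thus noise asymmetry, which does not enter the \FedAvg{} or \Scaf{} coefficient, is what prevents the removal of the bias. We also show that no zero-sum control rule improves on the order $\gamma^2H$, and that this order is optimal for fixed $K$ when the mean field need not be a gradient.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In \FedAvg{} \cite{mcmahan}, each of $N$ clients takes $H$ stochastic-gradient steps of size $\gamma$, and a server averages the resulting models. \Scaf{} \cite{scaffold} adds zero-sum control vectors to these steps. Local steps are useful because a round can contract the error by a factor of about $1-\gamma H\mu$ on a $\mu$-strongly convex, $L$-smooth objective even when $\gamma HL$ is large. A single minibatch step of size $\gamma H$ would then be unstable.

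This gain comes with a bias, even for identical clients. Tang and Peng \cite[Theorems~4.1 and~4.2]{tp} proved that the stationary mean differs from the minimizer by
\begin{equation}
\label{eq:tp}
\frac{\gamma}{N}B_{11}-\gamma^2k(H)\,A^{-1}T[\Sigma]
+O_{H,d}\Bigl(\frac{\gamma^2}{N}+\gamma^3\Bigr).
\end{equation}
Here $A$ and $T$ are the second and third derivatives at the minimizer, $\Sigma$ is the noise covariance, and $d$ is the dimension. The factor $k(H)$ is $(H-1)/4$ for \FedAvg{} and $(H-1)(5H-1)/(12H)$ for \Scaf{}. The second term survives as $N\to\infty$ and grows linearly in $H$. Tang and Peng ask whether other control updates can reduce it, taking drift correction, variance, and computation into account.

An expansion for two algorithms cannot show which part of the bias is unavoidable. We therefore let the clients use their $H$ gradient calls in any way, subject to a contraction requirement and a mean-square budget $K$. If the third derivative is bounded by $Q$ and the noise by $\sigma$, then in the regime of Corollary~\ref{cor:minimax},
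\begin{equation}
\label{eq:intro}
\inf_{\text{procedures}}\ \sup_{\text{instances}}\ \|\text{client-independent bias}\|
\ \asymp\ \frac{Q\sigma^2}{\mu}\,\frac{\gamma^2H^{2/3}}{\sqrt K}.
\end{equation}
In the worst case, the power $\gamma^2$ in Equation~\eqref{eq:tp} cannot be improved. The factor $H$ can be improved to $H^{2/3}$ and no further.

Our contributions are:
\begin{itemize}
\item \textbf{A lower bound for arbitrary local procedures.} We prove the lower bound in Equation~\eqref{eq:intro} without assuming linear updates, queries in the span of past gradients, or queries near the server model.
\item \textbf{A matching construction.} A reflected local update attains the bound in every parameter. Its client-independent bias is zero for symmetric noise and $O(\gamma^3)$ on each fixed instance with bounded fourth derivative.
\item \textbf{Two settings in which the order $H$ remains.} No zero-sum control rule improves the worst-case order of \FedAvg{}. For mean fields that need not be gradients, no local procedure with fixed $K$ does either.
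\end{itemize}

\paragraph{Significance and scope.}
Equation~\eqref{eq:intro} identifies a $\gamma^2$ bias as a cost of combining fast local progress with model averaging. It is a minimax statement over a class defined by three derivatives. The hard instances satisfy the assumptions of \cite{tp}, but they depend on $\gamma$ and $H$, their dimension is large, and their fourth derivatives are not uniformly bounded. The lower bound also needs $\gamma HL$ to exceed a constant, since minibatch SGD meets our requirements without client-independent bias when $\gamma HL\le1$. It covers stateless clients with fresh noise at each call. Persistent controls are treated separately, in Proposition~\ref{prop:controls}. Our constants are not optimized, and we make no claim of a practical gain at small $H$.

\section{Related work}
\label{sec:related}

\paragraph{Stationary bias of particular algorithms.}
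Glasgow, Yuan, and Ma \cite{gym} give sharp bounds on the iterate bias of local SGD, including under third-order smoothness. Mangold et al.\ analyze the invariant laws of \FedAvg{} \cite{mfa} and \Scaf{} \cite{msc}. The closest work is \cite{tp}, which identifies the coefficients in Equation~\eqref{eq:tp}. Its sequel \cite[Proposition~5.2]{tp2} shows that a smaller control gain shrinks the control contribution and leaves the \FedAvg{} contribution unchanged. Table~\ref{tab:compare} compares these results with ours.

\begin{table}[htbp]
\centering\small
\caption{Order of the client-independent bias in units of $Q\sigma^2\gamma^2/\mu$. The first two rows describe particular algorithms. The others describe the best worst-case bias in a class of algorithms.}
\label{tab:compare}
\begin{tabularx}{\linewidth}{@{}Xll@{}}
\toprule
Method & Order & Source\\
\midrule
\FedAvg{} and \Scaf{} & $H$ & \cite{tp}\\
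\Scaf{} with a reduced control gain & $H$ & \cite{tp2}\\
Any zero-sum control rule & at least $H$ & Proposition~\ref{prop:controls}\\
Best local procedure & $H^{2/3}/\sqrt K$ & Corollary~\ref{cor:minimax}\\
Best local procedure, symmetric noise & $0$ & Theorem~\ref{thm:upper}\\
Best local procedure, general fields, fixed $K$ & $H$ & Proposition~\ref{prop:fields}\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Bias reduction and its limits.}
Bootstrap correction \cite{zdw} and Richardson--Romberg extrapolation between two chains \cite{mfa} cancel leading terms of a bias expansion. Bullins et al.\ \cite{fedsn} run local SGD on a quadratic model using a stochastic Hessian-vector oracle. Our reflected update is a central-difference version of their local step. The new points are its bias under a gradient oracle and its optimality.

Charles and Kone\v{c}n\'y \cite{ck} study a trade-off between conditioning and the deterministic bias caused by heterogeneity, and Wang \cite{wang} determines such a frontier for spectral filters. That bias vanishes for identical clients. Woodworth et al.\ \cite{wbss} bound the error attainable in a given number of rounds, using query-dependent noise. We know of no earlier lower bound on the stochastic stationary bias that covers arbitrary local procedures.

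\paragraph{Proof techniques.}
We use Lindeberg's replacement argument \cite{lindeberg} and the random-rotation method of oracle complexity \cite{ws,cdhs}. The forms needed here are proved in the appendices.

\section{Setting and preliminaries}
\label{sec:setting}

\subsection{Objective and stochastic-gradient model}

Fix positive $\mu\le L$, $Q$, and $\sigma$. An \emph{instance} is a pair $(f,\nu)$, where $f\in C^3(\R^d)$ satisfies
\[
\mu I\preceq\nabla^2f\preceq LI,\qquad \|\nabla^3f\|\le Q,
\]
and $\nu$ is a centered law on the ball of radius $\sigma$. Derivatives carry the Euclidean operator norm of multilinear forms. Let $\cP$ be the set of instances in all dimensions, and let $x^\star$ denote the minimizer. A gradient call at $z$ returns $g(z)=\nabla f(z)+\eps$ with a fresh independent $\eps\sim\nu$. All clients share the instance.

Throughout, $\tau:=\gamma H$ and $\tau\mu\le1$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The absolute constant $C_0$ is fixed and sufficiently large.

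\subsection{Local procedures and model averaging}

A \emph{local procedure} receives the server model $x$, makes at most $H$ gradient calls, and returns a model $\Theta(x)$. Each query and the output are measurable functions of $x$, the earlier answers, and private randomness. The procedure may know $d$ and all numerical parameters, but not the instance. The clients run it independently, and the server averages their outputs:
\begin{equation}
\label{eq:server}
x_{t+1}=\frac1N\sum_{i=1}^N\Theta_{t,i}(x_t).
\end{equation}
Write $F(x)=\E\Theta(x)$. The procedure is \emph{equivariant} if, for every orthogonal $O$, its output from $Ox$ on the rotated instance $(f\circ O^\top,O\nu)$ has the law of $O\Theta(x)$.

\begin{definition}[Admissibility]
Let $K\ge1$. An equivariant local procedure is \emph{admissible} if, for every instance in $\cP$, there is a point $x_\infty$ such that for all $x$,
\begin{align}
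\|F(x)-x_\infty\|&\le(1-\tau\mu)\|x-x_\infty\|,\label{eq:C}\\
\E\|\Theta(x)-x\|^2&\le K\tau^2\Bigl(\|\nabla f(x)\|^2+\frac{\sigma^2}{H}\Bigr).\label{eq:V}
\end{align}
\end{definition}

Thus $\gamma$ prescribes the progress per gradient call. If $2\gamma L\le1$ and $2\tau\mu\le1$, then \FedAvg{} with step $2\gamma$ is admissible with $K=8$; see Appendix~\ref{app:fields}. Minibatch SGD with step $\tau$ is admissible with $K=1$ and $x_\infty=x^\star$ when $\tau L\le1$, and is not admissible when $\tau L>2$.

\subsection{Client-independent stationary bias}

We call $b:=x_\infty-x^\star$ the \emph{client-independent bias}. Equations~\eqref{eq:server}--\eqref{eq:V} show that $a_t=\E\|x_t-x_\infty\|^2$ satisfies
\[
a_{t+1}\le(1-\tau\mu)a_t+\frac{K\tau^2}{N}\Bigl(2L^2a_t+2L^2\|b\|^2+\frac{\sigma^2}{H}\Bigr).
\]
For $N\ge4K\tau L^2/\mu$ and a square-integrable initial model, it follows that
\begin{equation}
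\label{eq:finiteN}
\limsup_{t\to\infty}\E\|x_t-x_\infty\|^2
\le\frac{2K\gamma}{\mu N}\bigl(\sigma^2+2HL^2\|b\|^2\bigr).
\end{equation}
Hence the mean bias of any square-integrable invariant law tends to $b$ as $N\to\infty$. For \FedAvg{}, $b$ is the client-independent term of Equation~\eqref{eq:tp}, at the step size used, up to $O_{H,d}(\gamma^3)$.

\subsection{Reflected local updates}

For $H\ge4$ and $K\ge900$, set
\[
H'=\lfloor(H-1)/3\rfloor,\qquad \eta=4\tau/H',\qquad \lambda=30/\sqrt K.
\]
The \emph{reflected procedure} first calls the oracle at $x$. If the answer has norm at most $2\sigma$, it starts from $\delta_0=0$ and takes $H'$ steps
\begin{equation}
\label{eq:reflected}
\delta_{h+1}=\delta_h-\eta\Bigl(g(x)+\frac{g(x+\lambda\delta_h)-g(x-\lambda\delta_h)}{2\lambda}\Bigr),
\end{equation}
each with three fresh calls. Otherwise it takes $H'$ plain steps $\delta_{h+1}=\delta_h-\eta g(x+\delta_h)$ from $\delta_0=0$. In both cases it returns $x+\delta_{H'}$.

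\section{Main results}
\label{sec:main}

We first state the lower bound and the construction that matches it. We then turn to persistent controls and to general mean fields. The proofs are in Appendices~\ref{app:lower}--\ref{app:other}.

\subsection{A bias that every local procedure retains}

The first theorem applies once a round must make more progress than a stable minibatch step, by a sufficiently large constant factor.

\begin{theorem}[Lower bound]
\label{thm:lower}
Suppose that $\tau L\ge C_0$ and $C_0Q\sigma\tau\le\mu$. For every $K\ge1$, every admissible procedure satisfies
\begin{equation}
\label{eq:lower}
\sup_{\cP}\|b\|\ \ge\ c\,\frac{Q\sigma^2}{\mu}\,\frac{\gamma^2H^{2/3}}{\sqrt K}.
\end{equation}
The supremum may be restricted to $C^\infty$ objectives that are quadratic outside a ball.
\end{theorem}

Equivariance excludes coordinatewise rules. They are covered when the guarantee is stated as a one-round inequality.

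\begin{corollary}[Lower bound without equivariance]
\label{cor:any}
Under the conditions of Theorem~\ref{thm:lower}, suppose that an arbitrary local procedure satisfies Equation~\eqref{eq:V} and
\begin{equation}
\label{eq:drift}
\|F(x)-x^\star\|\le(1-\tau\mu)\|x-x^\star\|+\tau\mu\beta
\end{equation}
for all instances and all $x$. Then $\beta$ is at least the right-hand side of Equation~\eqref{eq:lower}.
\end{corollary}

\subsection{The bias of reflected updates}

\begin{theorem}[Matching construction]
\label{thm:upper}
Suppose that
\begin{equation}
\label{eq:regime}
H\ge4,\qquad K\ge900,\qquad 24\gamma L\le1,\qquad 4\tau\mu\le1,\qquad C_0KQ\sigma\tau\le\mu.
\end{equation}
The reflected procedure is admissible, and on every instance in $\cP$,
\begin{equation}
\label{eq:upper}
\|b\|\le\beta:=C\,\frac{Q\sigma^2}{\mu}\,\frac{\gamma^2H^{2/3}}{\sqrt K}.
\end{equation}
It satisfies Equation~\eqref{eq:drift} with this $\beta$. Moreover:
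\begin{enumerate}
\item[(i)] If $\eps$ and $-\eps$ have the same law, then $b=0$.
\item[(ii)] If $f\in C^4$ and $\|\nabla^4f\|\le Q_4$, then
$\|b\|\le C\sigma^3\bigl(Q_4\gamma^3H+\sqrt KQ^2\gamma^4H^{5/2}\bigr)/\mu$.
\end{enumerate}
\end{theorem}

By (i) and Equation~\eqref{eq:finiteN}, the long-run mean-square error under symmetric noise is at most $2K\gamma\sigma^2/(\mu N)$ for all large $N$. By (ii), the client-independent $\gamma^2$ coefficient vanishes on each fixed objective considered in \cite{tp}. Theorem~\ref{thm:lower} shows that this cancellation cannot be uniform over $\cP$.

\subsection{The optimal local-step exponent}

\begin{corollary}[Minimax client-independent bias]
\label{cor:minimax}
If Equation~\eqref{eq:regime} holds and $\gamma HL\ge C_0$, then, up to absolute constants,
\[
\boxed{\ \inf_{\textnormal{admissible}}\ \sup_{\cP}\|b\|
\ \asymp\ \frac{Q\sigma^2}{\mu}\,\frac{\gamma^2H^{2/3}}{\sqrt K}.\ }
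\]
\end{corollary}

For example, fix $\mu,Q,\sigma$, $K\ge900$, and $H\ge24C_0$. Take $L=1/(24\gamma)$, so that the procedure must tolerate the same order of curvature as \FedAvg{}. All conditions then hold for small $\gamma$. The corollary also gives the price of further bias reduction: dividing the bias by a large factor $s$ requires multiplying the mean-square budget by order $s^2$.

\subsection{Persistent controls do not improve the exponent}

Consider the local steps of \Scaf{},
\begin{equation}
\label{eq:control}
\theta_{i,h+1}=\theta_{i,h}-\gamma\bigl(g(\theta_{i,h})+\xi_{t,i}\bigr),\qquad
\theta_{i,0}=x_t,\qquad x_{t+1}=\frac1N\sum_i\theta_{i,H}.
\end{equation}
A \emph{zero-sum control rule} chooses integrable $\xi_{t,i}$ with $\sum_i\xi_{t,i}=0$ before the noise of round $t$ is drawn. It may use the entire past and may know the instance.

\begin{proposition}[Comparison with FedAvg]
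\label{prop:controls}
Let $d=1$, let $f'$ be convex, and suppose that $\gamma f''\le1$. From a common deterministic start, every zero-sum control rule satisfies $\E x_t\le\E x_t^{\FedAvg}$ for all $t,N,H$.

In particular, let $f'(0)=0$, $f''(x)=\mu(2+\tanh(Qx/\mu))$, and $\eps=\pm\sigma$ with equal probabilities. For fixed $H\ge2$ and small $\gamma$,
\[
\limsup_{t\to\infty}\E x_t\le-\frac{H-1}{8}\,\frac{Q\sigma^2\gamma^2}{\mu}+O(\gamma^3),
\]
uniformly over the rule and over $N\ge2$.
\end{proposition}

This instance belongs to $\cP$ when $L\ge3\mu$. No control rule reduces its bias below that of \FedAvg{}, whereas the reflected procedure has $b=0$ on it.

\subsection{An extension to general mean fields}

Let $\cP'\supset\cP$ be the class obtained by replacing $\nabla f$ with a $C^2$ vector field $v$ such that $\|I-Dv/L\|\le1-\mu/L$ and $\|D^2v\|\le Q$. Now $x^\star$ is the zero of $v$.

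\begin{proposition}[Optimality of FedAvg without gradient structure]
\label{prop:fields}
Under the conditions of Theorem~\ref{thm:lower}, every procedure admissible on $\cP'$ has $\sup_{\cP'}\|b\|\ge cQ\sigma^2\gamma^2H/(\mu\sqrt K)$. If $2\gamma L\le1$ and $2\tau\mu\le1$, then \FedAvg{} with step $2\gamma$ is admissible on $\cP'$ with $K=8$ and has $\|b\|\le2Q\sigma^2\gamma^2H/\mu$.
\end{proposition}

The saving of $H^{1/3}$ therefore depends on the existence of an objective function.

\section{Why asymmetric noise leaves a stationary bias}
\label{sec:why}

This section explains the exponent informally.

\subsection{Reflection leaves a third-order replacement error}

At $x^\star$, the drift in Equation~\eqref{eq:reflected} is an odd function of $\delta_h$. Symmetric noise therefore produces no mean displacement. For general noise, we replace the samples one at a time by symmetrized copies. This requires three derivatives of the drift, but only two are controlled.

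The drift is a gradient, so each of its components is close to a central difference of a potential. Take $\lambda=1$. A difference of width $u$ has error of order $Qu^2$ and third derivative at most $Q/u$. Replacing $H$ increments of size $\gamma\sigma$ therefore changes the mean drift by order
\[
Qu^2+\frac{QH(\gamma\sigma)^3}{u}.
\]
The best width is $u=\gamma\sigma H^{1/3}$, which gives $Q\sigma^2\gamma^2H^{2/3}$.

\subsection{Curvature makes centered noise act as a gradient}

For the lower bound, part of the noise is a uniformly chosen vertex $\sigma p_i$ of a large centered simplex. The vertices lie in directions of high curvature, of order $1/\tau$. We add a nonlinear coupling to a direction $e_0$ of low curvature. It vanishes when all simplex coordinates are below a threshold $r$. On larger combinations of at most $H$ vertices, it acts as if each $p_i$ in the high-curvature subspace had been tilted to $p_i+\alpha e_0$.

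The decomposition $p_i=(p_i+\alpha e_0)-\alpha e_0$ then makes every sample act as high-curvature noise plus the same low-curvature gradient $-\alpha\sigma e_0$. Contraction forces the procedure to damp the first part and to follow the second. Its fixed point moves by order $\alpha\sigma/\mu$.

\subsection{Variance and smoothness determine the tilt}

A client could avoid the coupling by querying below the threshold, but rescaling the answers would amplify their noise. The budget $K$ prevents this when $r\asymp\gamma\sigma/\sqrt K$. To bound its third derivative, the coupling must also be cut off in direction $e_0$, at some width $\rho r$. This costs a factor $\rho+H/\rho^2$, which is smallest at $\rho\asymp H^{1/3}$, as in the upper bound. We can thus take $\alpha\asymp Q\tau r/H^{1/3}$, which gives Equation~\eqref{eq:lower}.

\section{Conclusion and future directions}

The client-independent bias found by Tang and Peng can be reduced by changing the local update, but not uniformly removed by stateless model averaging. Its optimal order is $\gamma^2H^{2/3}$. The order is $\gamma^2H$ for general mean fields, and the optimal bias is zero under symmetric noise. The following questions remain open:
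\begin{itemize}
\item \textbf{Dimension:} How large must $d$ be, in terms of $H$, for the exponent $2/3$ to appear?
\item \textbf{Higher smoothness:} What is the minimax bias under uniform bounds on the fourth and fifth derivatives? Theorem~\ref{thm:upper}(ii) gives only an upper bound.
\item \textbf{State and communication:} With the exact $\nabla f(x)$ in place of $g(x)$, the noise in Equation~\eqref{eq:reflected} is always symmetric. An extra exchange supplies this vector as $N\to\infty$. How little memory or extra communication suffices to beat Theorem~\ref{thm:lower}?
\end{itemize}

\appendix

\section{The hard instance and the lower-bound proof}
\label{app:lower}

We construct a family of instances indexed by the gradient $me_0$ at the origin. A pathwise identity expresses the $e_0$ coordinate of any output through two responses to the noise, and contraction constrains their means. The mean output then vanishes at some $m$ bounded away from zero.

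\subsection{Normalization and the rotated run}

Measure lengths in units of $\tau\sigma/3$ and gradients in units of $\sigma/3$. Then $\tau=1$ and $\sigma=3$, while $\mu,L,Q$ are replaced by $\tau\mu,\tau L,Q\tau^2\sigma/3$. In the new units,
\begin{equation}
\label{eq:normalized}
\mu\le1,\qquad L\ge C_0,\qquad Q\le\mu/C_0.
\end{equation}
Let $\beta=\sup\|b\|$ for Theorem~\ref{thm:lower}, and let $\beta$ be as given for Corollary~\ref{cor:any}. We must show that $\beta\ge cQH^{-4/3}/(\mu\sqrt K)$.

Draw a Haar orthogonal matrix $O$ and run the procedure from $0$ on $(f\circ O^\top,O\nu)$, padding it to exactly $H$ calls. Multiply all queries, answers, and the output by $O^\top$. This \emph{rotated run} is a local procedure on $(f,\nu)$, with $O$ as additional private randomness. Denote its queries by $q_1,\dots,q_H$, its answers by $g_h=\nabla f(q_h)+\eps_h$, its output by $\Theta=q_{H+1}$, and its mean output by $F$. On every instance:
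\begin{enumerate}
\item[(P1)] $\|F-x^\star\|\le(1-\mu)\|x^\star\|+2\beta$.
\item[(P2)] If $F=0$, then $\|x^\star\|\le\beta$.
\item[(P3)] $\E\|\Theta\|^2\le K(\|\nabla f(0)\|^2+9/H)$.
\item[(P4)] Every orthogonal map that preserves the instance fixes $F$.
\end{enumerate}
For an admissible procedure, the rotation leaves the output law unchanged. Equation~\eqref{eq:C} at $x=0$ gives (P1), and it gives $x_\infty=0$ if $F=0$, hence (P2). In Corollary~\ref{cor:any}, averaging over $O$ preserves Equation~\eqref{eq:drift} at $x=0$, which again gives both. Property (P3) is Equation~\eqref{eq:V}, and (P4) follows from Haar invariance. We use only these four properties, and only on smooth objectives that are quadratic outside a ball.

\subsection{A coupling with a small third derivative}

Fix a smooth even $\kappa:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Let $\rho=H^{1/3}$. For $r>0$, set $\phi(u)=u(1-\kappa(u/r))$, so that
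\begin{equation}
\label{eq:phi}
\phi=0\ \text{on }[-r,r],\qquad |\phi(u)-u|\le2r,\qquad |\phi'|\le C.
\end{equation}

\begin{lemma}[Coupling function]
\label{lem:G}
For every $n$ there is a smooth $G:\R^n\times\R\to\R$, symmetric in its first $n$ arguments, such that:
\begin{enumerate}
\item[(a)] $G(y,w)=0$ if $\|y\|_\infty\le r$.
\item[(b)] $G(y,w)=w\sum_i\phi(y_i)$ on the open set where $|w|<\rho r$ and at most $H$ coordinates satisfy $|y_i|\ge r/2$.
\item[(c)] $\|\nabla^2G\|\le C\rho H$ and $\|\nabla^3G\|\le C\rho/r$ everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\phi_0(u)=u(\kappa(u/2)-\kappa(u))$ is supported in $1\le|u|\le4$. With $r_k=2^kr$, define
\begin{gather*}
\mathsf N(y)=\sum_i(1-\kappa(2y_i))^2,\qquad
\Phi(y)=\kappa\bigl(\mathsf N(y)/H\bigr)\sum_i\phi_0(y_i),\\
G_0(y,w)=w\kappa(w/\rho)\Phi(y),\qquad
G(y,w)=\sum_{k\ge0}r_k^2\,G_0(y/r_k,w/r_k).
\end{gather*}
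The sum is locally finite, and (a) is immediate. On the set in (b), we have $\mathsf N(y/r_k)\le H$ and $|w|/r_k\le\rho$. The $k$th term is then $w\sum_iy_i(\kappa(y_i/r_{k+1})-\kappa(y_i/r_k))$, and the sum telescopes.

\emph{One scale.}
Let $\mathsf m$ count the coordinates with $1\le|y_i|\le4$. Call $y$ \emph{active} if $\mathsf m\ge1$ and at most $2H$ coordinates have $|y_i|\ge1$. Near an inactive point, $\Phi$ vanishes.

We have $\|\nabla\mathsf N\|\le C\sqrt{\mathsf N}$. The second and third derivatives of $\mathsf N$ are diagonal tensors with bounded entries, so their norms are at most $C$. Hence $\kappa(\mathsf N/H)$ has first derivative at most $C/\sqrt H$, and second and third derivatives at most $C/H$. The sum $\sum_i\phi_0(y_i)$ and its first three derivatives are bounded by $C\mathsf m$, $C\sqrt{\mathsf m}$, $C$, and $C$. At an active point $\mathsf m\le2H$, and the product rule gives
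\begin{equation}
\label{eq:Phi}
|\Phi|\le C\mathsf m,\qquad\|\nabla\Phi\|\le C\sqrt{\mathsf m},\qquad
\|\nabla^2\Phi\|+\|\nabla^3\Phi\|\le C.
\end{equation}
The $j$th derivative of $w\kappa(w/\rho)$ is at most $C\rho^{1-j}$ for $j\le3$. Since $1\le\mathsf m\le2\rho^3$,
\[
\|\nabla^2G_0\|\le C\Bigl(\rho+\sqrt{\mathsf m}+\frac{\mathsf m}{\rho}\Bigr)\le C\rho\,\mathsf m,\qquad
\|\nabla^3G_0\|\le C\Bigl(\rho+1+\frac{\sqrt{\mathsf m}}{\rho}+\frac{\mathsf m}{\rho^2}\Bigr)\le C\rho.
\]

\emph{Summation over scales.}
The third derivatives sum to at most $\sum_kC\rho/r_k\le C\rho/r$. For the second derivatives, let $k_0$ be the smallest $k$ at which $y/r_k$ is active, if there is one. At most $2H$ coordinates satisfy $|y_i|\ge r_{k_0}$, and each is counted by $\mathsf m$ at no more than three scales. The counts at active scales thus sum to at most $6H$, which proves (c).
\end{proof}

\subsection{The objective and the noise law}

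Set
\begin{equation}
\label{eq:params}
a=100,\qquad r=\frac{c_1}{H\sqrt K},\qquad R=\frac{C_2}{Q},\qquad
\alpha=\frac{r}{8\rho R},\qquad M=\lceil5\cdot10^4KH^2\rceil.
\end{equation}
The absolute constants $c_1\le1/100$, $C_1$, and $C_2\ge1$ are chosen below, and $C_0$ is chosen last. Equation~\eqref{eq:normalized} gives $R\ge2/\mu\ge2$.

For a large integer $n$, let $\R^d$ contain the orthogonal sum
\[
\cE=Y\oplus U\oplus V\oplus Z\oplus\R e_0,\qquad
Y=\Bigl\{y\in\R^n:\sum_iy_i=0\Bigr\},\quad U\cong V\cong\R^M,\quad Z\cong\R^n,
\]
where $e_0$ is a unit vector. Let $p_i=e_i-\one/n\in Y$ be the simplex vertices. For $z\in\R^d$, write $y_i(z)=\langle z,p_i\rangle$, $w(z)=\langle z,e_0\rangle$, and $G(z)=G(y(z),w(z))$. Thus $y(z)$ is the $Y$ component of $z$. Let $\Pi$ be the projection onto $Y\oplus U$, the high-curvature subspace.

Fix a smooth convex nondecreasing $\Omega$ with $\Omega=0$ on $[0,1/4]$ and $\Omega'=1$ on $[1,\infty)$. For $m\in[\alpha/2,3\alpha/2]$, define
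\begin{equation}
\label{eq:fm}
f_m(z)=\mu\|z\|^2+m\,w(z)
+a\,\kappa\Bigl(\frac{\|z\|^2}{R^2}\Bigr)\Bigl[\frac12\|\Pi z\|^2+\alpha G(z)\Bigr]
+C_1R^2\,\Omega\Bigl(\frac{\|z\|^2}{R^2}\Bigr).
\end{equation}
Let $\nu$ be the law of
\begin{equation}
\label{eq:noise}
\eps=p_i+\varsigma^Ue_j^U+\varsigma^Ve_j^V+\varsigma^Ze_i^Z+\zeta e_0.
\end{equation}
Here $i\in\{1,\dots,n\}$, $j\in\{1,\dots,M\}$, the three signs $\varsigma$, and $\zeta\in[-1/n,1/n]$ are uniform and independent. The noise is centered and has norm at most $\sqrt5$. The blocks $U$ and $V$ will measure the response to high and low curvature. The block $Z$ records the weight given to each answer.

\begin{lemma}[Regularity]
\label{lem:regular}
For suitable $C_1,C_2,C_0$, the instance $(f_m,\nu)$ belongs to $\cP$ for all $n$ and $d\ge\dim\cE$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:G} gives $a\alpha\|\nabla^2G\|\le CrH/R\le CQ\le\mu$ and $\alpha\|\nabla^3G\|\le C/R$. The bracket in Equation~\eqref{eq:fm} therefore has Hessian at most $2$ and third derivative at most $C/R$, and it vanishes with its gradient at $0$. Its cutoff is supported in $\|z\|\le2R$ and has $j$th derivative at most $CR^{-j}$. So the third term of $f_m$ has Hessian at most $C$ and third derivative at most $C/R$.

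The last term is convex. For $\|z\|\le R$, it follows that $\nabla^2f_m\succeq2\mu I+a\Pi+a\alpha\nabla^2G\succeq\mu I$. For $\|z\|\ge R$, the last term has Hessian $2C_1I$, and we choose $C_1$ so that this dominates the Hessian of the third term. Finally, $\|\nabla^2f_m\|\le C$ and $\|\nabla^3f_m\|\le C/R$. These are at most $L$ and $Q$ for large $C_0$ and $C_2$.
\end{proof}

At points with $y(z)=0$ and $\|z\|\le R/2$, the gradient is
\begin{equation}
\label{eq:flat}
\nabla f_m(z)=2\mu z+a\Pi z+me_0.
\end{equation}
Hence $x^\star=-me_0/(2\mu)$. Since $m^2+1/M\le1/H$, property (P3) gives
\begin{equation}
\label{eq:moment}
\E\|\Theta\|^2\le10K/H.
\end{equation}
The radial factors in Equation~\eqref{eq:fm} have gradients parallel to $z$. Each answer $g_h$ is therefore a scalar multiple of $q_h$ plus
\begin{equation}
\label{eq:reduced}
\tilde g_h=\eps_h+me_0+a\kappa_h\bigl[\Pi q_h+\alpha\nabla G(q_h)\bigr]\in\cE,
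\qquad \kappa_h=\kappa(\|q_h\|^2/R^2).
\end{equation}

\subsection{Queries are nearly spanned by earlier answers}

\begin{lemma}[Approximate span property]
\label{lem:span}
For every $n$ there is a dimension $d$, independent of $m$ and of the procedure, such that with probability at least $1-1/n$,
\begin{equation}
\label{eq:span}
\operatorname{dist}\bigl(P_\cE q_h,\ \spn(\tilde g_1,\dots,\tilde g_{h-1})\bigr)\le\|q_h\|/n
\qquad\text{for all }h\le H+1.
\end{equation}
Here $P_\cE$ is the orthogonal projection onto $\cE$.
\end{lemma}

\begin{proof}
Condition on the noise and on the private randomness other than $O$. Let $\mathcal S_h=\spn(q_k,g_k:k\le h)=\spn(q_k,\tilde g_k:k\le h)$. Given the history $(q_k,g_k,Oq_k,Og_k)_{k\le h}$, the matrix $O$ is uniform among the orthogonal maps with the recorded restriction to $\mathcal S_h$. This follows by induction. The earlier history determines $Oq_h$, so revealing $q_h$ conditions on the preimage of a known vector. Then $g_h$ is known, and revealing $Og_h$ conditions on the image of a known vector.

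Let $u_h$ be the normalized component of $q_h$ orthogonal to $\mathcal S_{h-1}$, or zero if that component vanishes. A nonzero $u_h$ is conditionally uniform on the unit sphere of a subspace of dimension at least $d-2H$. Thus $\E\|P_\cE u_h\|^2\le\dim\cE/(d-2H)$. For large $d$, Markov's inequality gives $\sum_h\|P_\cE u_h\|^2\le1/(2n^2)$ with probability at least $1-1/n$.

By induction, $q_h=s+u$ with $s\in\spn(\tilde g_k:k<h)\subset\cE$ and $u\in\spn(u_k:k\le h)$. The nonzero $u_k$ are orthonormal, so on the above event $\|P_\cE u\|^2\le\|u\|^2/(2n^2)$. Also $\|q_h\|^2\ge\|u-P_\cE u\|^2\ge\|u\|^2/2$. Hence $\|P_\cE q_h-s\|=\|P_\cE u\|\le\|q_h\|/n$.
\end{proof}

Fix this $d$ for each $n$. Below, $o(1)$ denotes a quantity with a deterministic bound that tends to zero as $n\to\infty$, uniformly in $m$ and in the procedure. The parameters in Equation~\eqref{eq:params} stay fixed.

\subsection{A pathwise identity for the hidden coordinate}

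Let $i_k,j_k$ be the indices drawn in $\eps_k$, and let $J=\{i_1,\dots,i_H\}$. Let $\cG$ be the event that Equation~\eqref{eq:span} holds and the $i_k$ are distinct. Let $\cD$ be the event that the $j_k$ are distinct. Then $\PP(\cG^c)=o(1)$ and $\PP(\cD^c)\le H^2/(2M)\le10^{-5}/K$. By Cauchy--Schwarz and Equation~\eqref{eq:moment},
\begin{equation}
\label{eq:collision}
\sqrt H\,\E\bigl[\|\Theta\|\one_{\cD^c}\bigr]\le0.01.
\end{equation}
For a block $B\in\{Y,U,V,Z\}$, let $\eps_k^B$ be the $B$ component of $\eps_k$. Define the random linear functionals
\[
S_B(z)=\sum_{k=1}^H\langle z,\eps_k^B\rangle,\qquad
\Lambda(z)=w(z)-\alpha S_Y(z)-(m-\alpha)S_Z(z).
\]
Each $S_B$ has norm at most $H$. On $\cG$, both $S_Y$ and $S_Z$ have norm at most $\sqrt H$.

\begin{lemma}[Hidden coordinate]
\label{lem:path}
For suitable $c_1$, there is $\omega\le0.01/\sqrt{10K}$ such that the following holds for large $n$. On $\cG$, we have $|w(\Theta)|\le2\alpha\sqrt H\|\Theta\|$. On $\cG\cap\cD$,
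\begin{equation}
\label{eq:identity}
\bigl|w(\Theta)-\alpha S_U(\Theta)-(m-\alpha)S_V(\Theta)\bigr|
\le\bigl(2\alpha\omega\sqrt H+o(1)\bigr)\|\Theta\|.
\end{equation}
\end{lemma}

\begin{proof}
Work on $\cG$. We show by induction on $h\le H+1$ that
\begin{equation}
\label{eq:induction}
\max_{i\notin J}|y_i(q_h)|\le o(1)\|q_h\|,\qquad
|\Lambda(q_h)|\le\bigl(\alpha\omega\sqrt H+o(1)\bigr)\|q_h\|.
\end{equation}
Since $|m-\alpha|\le\alpha/2$, the second bound implies $|w(q_h)|\le2\alpha\sqrt H\|q_h\|$ for large $n$.

\emph{Form of the answers.}
Suppose that Equation~\eqref{eq:induction} holds for $q_k$. If $\kappa_k\ne0$, then $\|q_k\|\le2R$. For large $n$, this gives $|y_i(q_k)|<r/2$ for $i\notin J$, and
\[
|w(q_k)|\le4\alpha R\sqrt H=\tfrac12rH^{1/6}<\rho r.
\]
Lemma~\ref{lem:G}(b) therefore applies. Whether or not $\kappa_k=0$, Equation~\eqref{eq:reduced} becomes
\begin{equation}
\label{eq:answer}
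\tilde g_k=\eps_k+me_0+a\kappa_k\Pi q_k+a\kappa_k\alpha\sum_{i\in J}\phi(y_i(q_k))\,e_0+\Delta_k,
\end{equation}
where $\Delta_k=a\kappa_k\alpha\,w(q_k)\sum_{i\in J}\phi'(y_i(q_k))\,p_i$.

For $i\in J$ we have $S_Y(p_i)=1-H/n$. Since $\alpha\rho\le1$, it follows that $|S_Y(\Delta_k)|\le C\alpha\rho rH\le CHr$. Also $S_Z(\tilde g_k)=1$. The constant terms $m-\alpha-(m-\alpha)$ in $\Lambda(\tilde g_k)$ cancel, leaving
\[
\Lambda(\tilde g_k)=\alpha\Bigl[a\kappa_k\sum_{i\in J}\bigl(\phi(y_i(q_k))-y_i(q_k)\bigr)-S_Y(\Delta_k)\Bigr]+o(1).
\]
By Equation~\eqref{eq:phi}, both the bracket and $S_Y(\Delta_k)$ have absolute value at most $\omega:=C_3Hr=C_3c_1/\sqrt K$. The constant $C_3$ depends only on $a$ and $\kappa$. Choose $c_1$ so that $\omega\le0.01/\sqrt{10K}$. Finally, $\langle p_i,p_{i'}\rangle=-1/n$ for $i\ne i'$, so Equation~\eqref{eq:answer} gives $y_i(\tilde g_k)=o(1)$ uniformly over $i\notin J$.

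\emph{Induction step.}
By Equation~\eqref{eq:span}, $P_\cE q_h$ is within $\|q_h\|/n$ of some $\sum_{k<h}W_k\tilde g_k$; the sum is empty for $h=1$. The $Z$ components of the $\tilde g_k$ are orthonormal. Hence $\|W\|_2\le(1+1/n)\|q_h\|$, and
\begin{equation}
\label{eq:weights}
\sum_k|W_k|\le(1+1/n)\sqrt H\|q_h\|.
\end{equation}
Applying $y_i$ and $\Lambda$ to this representation proves Equation~\eqref{eq:induction}, and with it the first claim.

\emph{Passage to the blocks $U$ and $V$.}
Now assume $\cD$ as well. Then $S_V(\tilde g_k)=1=S_Z(\tilde g_k)$, so $|S_V(\Theta)-S_Z(\Theta)|\le o(1)\|\Theta\|$.

Put $\hat g_k=\Pi\eps_k+\Delta_k$, so that $\Pi\tilde g_k=\hat g_k+a\kappa_k\Pi q_k$. A second induction, using Equation~\eqref{eq:weights} and $\kappa_k\|q_k\|\le2R$, shows that $\Pi q_h$ is within $o(1)\|q_h\|$ of some $\sum_{k<h}W'_k\hat g_k$. The $U$ components of the $\hat g_k$ are orthonormal, so $\sum_k|W'_k|\le(1+o(1))\sqrt H\|q_h\|$. Moreover,
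\[
|S_Y(\hat g_k)-S_U(\hat g_k)|=|S_Y(\Delta_k)-H/n|\le\omega+o(1).
\]
Thus $|S_Y(\Theta)-S_U(\Theta)|\le(\omega\sqrt H+o(1))\|\Theta\|$. Substituting both comparisons into the bound on $\Lambda(\Theta)$ proves Equation~\eqref{eq:identity}.
\end{proof}

\subsection{Contraction constrains the two responses}

\begin{lemma}[Mean responses]
\label{lem:response}
Suppose that $\beta\le\alpha/\mu$. On the instance $(f_m,\nu)$,
\[
\E[S_V(\Theta)\one_\cD]\le-0.48,\qquad \bigl|\E[S_U(\Theta)\one_\cD]\bigr|\le0.04.
\]
\end{lemma}

\begin{proof}
Fix $B\in\{U,V\}$ and a sign vector $s\in\{\pm1\}^M$, viewed as an element of $B$. In Equation~\eqref{eq:noise}, replace the sign $\varsigma^B$ by $s_j$. The new noise has mean $s/M$. The resulting oracle is therefore that of the objective $f_m+\langle s/M,\cdot\rangle$ with centered noise of norm at most $\sqrt5+M^{-1/2}\le3$. This is an instance in $\cP$; call its mean output $F_s$. Its gradient at $0$ has squared norm $m^2+1/M$, so Equations~\eqref{eq:moment} and~\eqref{eq:collision} remain valid.

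Let $\lambda_V=2\mu$ and $\lambda_U=2\mu+a$. By Equation~\eqref{eq:flat}, the new minimizer is $-me_0/(2\mu)-s/(M\lambda_B)$, since this point has norm at most $1/\mu\le R/2$. Property (P1) gives
\[
\Bigl\|F_s+\frac{s}{M\lambda_B}\Bigr\|\le\frac{1-\mu}{\sqrt M\lambda_B}+\frac{4\alpha}{\mu}.
\]
We have $4\sqrt M\alpha/\mu\le CQ/\mu\le0.01$ for large $C_0$. Taking the inner product with $s$ yields
\[
\bigl|\langle F_s,s\rangle+1/\lambda_B\bigr|\le(1-\mu)/\lambda_B+0.01.
\]
Hence $\langle F_s,s\rangle\le-0.49$ for $B=V$, and $|\langle F_s,s\rangle|\le0.03$ for $B=U$.

Now draw $s$ uniformly. Given $j_1,\dots,j_H$, the signs at all other indices are independent of the run. They contribute zero to $\E\langle\Theta,s\rangle$. On $\cD$, the sampled indices contribute $S_B(\Theta)$. The sampled signs are then independent and uniform, so on $\cD$ the run has the same law as on $(f_m,\nu)$. On $\cD^c$, the sampled indices contribute at most $\sqrt H\|\Theta\|$ in absolute value. By Equation~\eqref{eq:collision}, the average of $\langle F_s,s\rangle$ is within $0.01$ of $\E[S_B(\Theta)\one_\cD]$ computed on $(f_m,\nu)$.
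\end{proof}

\subsection{A displaced fixed point}

\begin{proof}[Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:any}]
We show that $\beta\ge\alpha/(4\mu)$, so we may assume $\beta\le\alpha/\mu$. Let $F_m$ be the mean output on $(f_m,\nu)$. This instance is preserved by simultaneous permutations of the coordinates of $Y$ and $Z$, and by negating any one of $U,V,Z,\cE^\perp$. Only multiples of $e_0$ are fixed by all these maps. By (P4), $F_m=w(F_m)e_0$.

Take expectations in Lemma~\ref{lem:path}. The error on $\cG\cap\cD$ contributes at most $2\alpha\omega\sqrt{10K}+o(1)\le0.02\alpha+o(1)$. The event $\cG\setminus\cD$ contributes at most $0.02\alpha$, by Equation~\eqref{eq:collision}. The event $\cG^c$ contributes $o(1)$, by Equation~\eqref{eq:moment}. We can thus fix $n$ so that, for all $m$,
\[
\bigl|w(F_m)-\alpha\E[S_U(\Theta)\one_\cD]-(m-\alpha)\E[S_V(\Theta)\one_\cD]\bigr|\le0.05\alpha.
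\]
Lemma~\ref{lem:response} gives $w(F_m)\ge0.15\alpha$ at $m=\alpha/2$, and $w(F_m)\le-0.15\alpha$ at $m=3\alpha/2$.

The run depends on $m$ only through the variables $m+\zeta_h$, whose joint law is continuous in total variation. Together with Equation~\eqref{eq:moment}, this makes $F_m$ continuous in $m$. Hence $F_m=0$ for some $m\in[\alpha/2,3\alpha/2]$. By (P2),
\[
\beta\ge\|x^\star\|=\frac{m}{2\mu}\ge\frac{\alpha}{4\mu}
=\frac{c_1}{32C_2}\,\frac{Q}{\mu H^{4/3}\sqrt K}.
\]
Restoring the units gives Equation~\eqref{eq:lower}.
\end{proof}

\section{Analysis of the reflected procedure}
\label{app:upper}

We first bound the mean displacement from the minimizer in one round. A contraction estimate then converts it into a bound on $b$.

\subsection{A replacement bound for gradients}

\begin{lemma}[Symmetrization error]
\label{lem:lindeberg}
Let $\psi\in C^3(\R^d)$ with $\|\nabla^3\psi\|\le Q'$. Let $X_1,\dots,X_h$ be independent and centered with $\|X_k\|\le\ell$, and let $\varsigma_k$ be independent uniform signs, independent of the $X_k$. Then
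\[
\Bigl\|\E\nabla\psi\Bigl(\sum_kX_k\Bigr)-\E\nabla\psi\Bigl(\sum_k\varsigma_kX_k\Bigr)\Bigr\|\le Q'\ell^2h^{2/3}.
\]
If $\psi\in C^4$ and $\|\nabla^4\psi\|\le Q_4$, the left side is also at most $Q_4\ell^3h$.
\end{lemma}

\begin{proof}
The vectors $X_k$ and $\varsigma_kX_k$ have the same mean and covariance. For a $C^3$ function $D$, replacing them one at a time and expanding to second order gives
\begin{equation}
\label{eq:replace}
\Bigl|\E D\Bigl(\sum_kX_k\Bigr)-\E D\Bigl(\sum_k\varsigma_kX_k\Bigr)\Bigr|\le\tfrac13h\ell^3\sup\|\nabla^3D\|.
\end{equation}
For a unit vector $e$ and $u>0$, take $D(z)=(\psi(z+ue)-\psi(z-ue))/(2u)$. Then $|D-\partial_e\psi|\le Q'u^2/6$ and $\|\nabla^3D\|\le Q'/u$. The difference in direction $e$ is at most $Q'(u^2+h\ell^3/u)/3$. Choose $u=\ell h^{1/3}$. For the last claim, take $D=\partial_e\psi$ in Equation~\eqref{eq:replace}.
\end{proof}

\subsection{Common moment estimates}

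Assume Equation~\eqref{eq:regime}. Since $H'\ge H/6$, we have $\eta\le24\gamma\le1/L$, $\eta\sqrt{H'}\le10\gamma\sqrt H$, and
\begin{equation}
\label{eq:rate}
(1-\eta\mu)^{H'}\le e^{-4\tau\mu}\le1-2\tau\mu.
\end{equation}
Both branches have the form $\delta_{h+1}=\delta_h-\eta(\nabla\psi(\delta_h)+\hat\eps_h)$, with independent centered noise. The plain branch has $\psi(\delta)=f(x+\delta)$. The reflected branch has
\[
\psi(\delta)=\langle\nabla f(x),\delta\rangle+\frac{f(x+\lambda\delta)+f(x-\lambda\delta)}{2\lambda^2},
\qquad \hat\eps_h=\eps_h+\frac{\eps_h'-\eps_h''}{2\lambda}.
\]
In both cases $\nabla\psi(0)=\nabla f(x)$, $\nabla^2\psi(0)=A:=\nabla^2f(x)$, and $\mu I\preceq\nabla^2\psi\preceq LI$. The gradient step is therefore a contraction. We have $\|\nabla^3\psi\|\le Q'$ and $\|\hat\eps_h\|\le\sigma'$, where $(Q',\sigma')=(Q,\sigma)$ in the plain branch and $(\lambda Q,2\sigma/\lambda)$ in the reflected branch.

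Put $P=I-\eta A$ and $q(\delta)=\nabla\psi(\delta)-\nabla f(x)-A\delta$. Define the linearized path by $\bar\delta_0=0$ and $\bar\delta_{h+1}=P\bar\delta_h-\eta(\nabla f(x)+\hat\eps_h)$. Its mean is the same in both branches.

\begin{lemma}[Local moments]
\label{lem:moments}
In either branch, for $h\le H'$,
\begin{equation}
\label{eq:L2}
\|\delta_h\|_{L^2}\le\eta h\|\nabla f(x)\|+\eta\sqrt h\,\sigma'.
\end{equation}
If $\|x-x^\star\|\le\gamma\sigma$ and $s=\gamma\sqrt H\sigma'$, then
$\|\bar\delta_h\|_{L^4}\le Cs$ and $\|\delta_h-\bar\delta_h\|_{L^2}\le C\tau Q's^2$.
\end{lemma}

\begin{proof}
The noiseless path moves at most $\eta\|\nabla f(x)\|$ per step. By contraction and centering, the mean-square distance from it grows by at most $\eta^2\sigma'^2$ per step. This proves Equation~\eqref{eq:L2}.

Next, $\E\bar\delta_h=-\eta\sum_{k<h}P^k\nabla f(x)$, $\|\nabla f(x)-A(x-x^\star)\|\le Q\|x-x^\star\|^2/2$, and $\eta\sum_{k<h}P^kA=I-P^h$. Therefore $\|\E\bar\delta_h\|\le\gamma\sigma+2\tau Q\gamma^2\sigma^2\le2\gamma\sigma$. The centered part of $\bar\delta_h$ is a sum of $h$ independent vectors of norm at most $\eta\sigma'$. Its fourth moment is at most $3(h\eta^2\sigma'^2)^2$, so $\|\bar\delta_h\|_{L^4}\le Cs$. Finally, contraction gives
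\[
\|\delta_{h+1}-\bar\delta_{h+1}\|\le\|\delta_h-\bar\delta_h\|+\eta\|q(\bar\delta_h)\|,
\]
and $\|q(\delta)\|\le Q'\|\delta\|^2/2$. Summing proves the last bound.
\end{proof}

The choice of branch is independent of the later noise. Squaring Equation~\eqref{eq:L2} gives
\[
\E\|\Theta(x)-x\|^2\le32\tau^2\|\nabla f(x)\|^2+\frac{800\tau^2\sigma^2}{\lambda^2H},
\]
which proves Equation~\eqref{eq:V}. Equivariance is immediate from the updates.

Let $F^{\rm p}$ and $F^{\rm r}$ be the mean outputs of the plain and reflected branches, and let $\mathcal B$ be the closed ball of radius $\gamma\sigma$ about $x^\star$. On $\mathcal B$ we have $\|\nabla f\|\le\sigma/24$, so $F=F^{\rm r}$. Lemma~\ref{lem:moments} also gives
\begin{equation}
\label{eq:branches}
\|F^{\rm p}(x)-F^{\rm r}(x)\|\le C\tau Q\sigma^2\gamma^2H/\lambda\le\tau\mu\,\frac{\sigma}{2L}
\qquad(x\in\mathcal B),
\end{equation}
where the last step uses Equation~\eqref{eq:regime}.

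\subsection{One round from the minimizer}

Take $x=x^\star$, so that the reflected branch is used and $\nabla\psi$ is odd. If $\nu$ is symmetric, then so is $\hat\eps_h$. Every $\delta_h$ then has a symmetric law, and $F(x^\star)=x^\star$.

For general $\nu$, unrolling the recursion gives
\[
F(x^\star)-x^\star=-\eta\sum_{h<H'}P^{H'-1-h}\,\E q(\delta_h).
\]
Since $\|Dq(\delta)\|\le Q'\|\delta\|$, Lemma~\ref{lem:moments} and Cauchy--Schwarz yield
\[
\E\|q(\delta_h)-q(\bar\delta_h)\|\le C\tau Q'^2s^3\le C\tau Q^2\sigma^3\gamma^3H^{3/2}/\lambda.
\]
Also $\E q(\bar\delta_h)=\E\nabla\psi(\bar\delta_h)$, because $\E\bar\delta_h=0$. Write $\bar\delta_h=\sum_{k<h}X_k+X'$ with $X_k=-\eta P^{h-1-k}\eps_k$. The remainder $X'$ is symmetric and independent of the $X_k$. If each $X_k$ is multiplied by an independent sign, the sum becomes symmetric and $\nabla\psi$ has mean zero. Lemma~\ref{lem:lindeberg}, applied conditionally on $X'$, gives $\|\E q(\bar\delta_h)\|\le\lambda Q\eta^2\sigma^2H^{2/3}$. Hence
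\begin{equation}
\label{eq:oneround}
\|F(x^\star)-x^\star\|\le C\tau\bigl(\lambda Q\sigma^2\gamma^2H^{2/3}+Q^2\sigma^3\gamma^4H^{5/2}/\lambda\bigr).
\end{equation}
The ratio of the second term to the first is at most $KQ\sigma\tau^2\le\tau\mu\le1$. Thus $\|F(x^\star)-x^\star\|\le\tau\mu\beta$, with $\beta$ as in Equation~\eqref{eq:upper}. For large $C_0$, we also have $\beta\le\gamma\sigma$.

If $\|\nabla^4f\|\le Q_4$, then $\|\nabla^4\psi\|\le Q_4$. The second part of Lemma~\ref{lem:lindeberg} then replaces the first term in the parentheses of Equation~\eqref{eq:oneround} by $Q_4\sigma^3\gamma^3H$.

\subsection{Contraction and completion of the proof}

\begin{lemma}[Contraction]
\label{lem:contract}
For $x\in\R^d$ and $x'\in\mathcal B$, we have $\|F(x)-F(x')\|\le(1-\tau\mu)\|x-x'\|$.
\end{lemma}

\begin{proof}
The vector $F(x)$ is a convex combination of $F^{\rm p}(x)$ and $F^{\rm r}(x)$, while $F(x')=F^{\rm r}(x')$. It suffices to treat each branch that has positive probability at $x$.

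\emph{Plain branch.}
Here $\|\nabla f(x)\|>\sigma$, so $\|x-x'\|\ge\sigma/(2L)$. By Equation~\eqref{eq:rate}, $F^{\rm p}$ is $(1-2\tau\mu)$-Lipschitz. Equation~\eqref{eq:branches} at $x'$ then gives $\|F^{\rm p}(x)-F^{\rm r}(x')\|\le(1-\tau\mu)\|x-x'\|$.

\emph{Reflected branch.}
Here $\|\nabla f(x)\|\le3\sigma$. Run the branch from $x$ and $x'$ with the same noise. Each step increases $\|\delta_h\|$ by at most $\eta(3\sigma+2\sigma/\lambda)$. Both paths thus satisfy $\|\delta_h\|\le D:=20\tau\sigma/\lambda$, and $4QD\le\mu/2$ by Equation~\eqref{eq:regime}. The local model $z_h=x+\delta_h$ obeys
\[
z_{h+1}=z_h-\eta\bigl(\nabla f(z_h)+\Gamma(x,\delta_h)+\hat\eps_h\bigr),
\]
where
\[
\Gamma(x,\delta)=\nabla f(x)-\nabla f(x+\delta)+\frac{\nabla f(x+\lambda\delta)-\nabla f(x-\lambda\delta)}{2\lambda}.
\]
The Hessian is $Q$-Lipschitz, so $\|\partial_x\Gamma\|\le2Q\|\delta\|$ and $\|\partial_\delta\Gamma\|\le Q\|\delta\|$. Put $d_h=\|z_h-z_h'\|$. Since $\|\delta_h-\delta_h'\|\le d_0+d_h$,
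\[
d_{h+1}\le(1-\eta\mu)d_h+\eta QD(3d_0+d_h).
\]
When $d_h\le d_0$, the last term is at most $\eta\mu d_0/2$. Induction gives $d_h\le\frac12(1+(1-\eta\mu)^h)d_0$, and Equation~\eqref{eq:rate} gives $d_{H'}\le(1-\tau\mu)d_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:contract} with $x'=x^\star$ proves Equation~\eqref{eq:drift}. Since $\beta\le\gamma\sigma$, the map $F$ sends $\mathcal B$ into itself and is a contraction there. Let $x_\infty$ be its fixed point. The lemma with $x'=x_\infty$ proves Equation~\eqref{eq:C}, and hence admissibility. It also gives $\|b\|\le\|F(x^\star)-x^\star\|/(\tau\mu)$. The three one-round estimates above now give Equation~\eqref{eq:upper}, (i), and (ii).
\end{proof}

\section{Persistent controls and general mean fields}
\label{app:other}

\subsection{Proof of the control comparison}

\begin{proof}[Proof of Proposition~\ref{prop:controls}]
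For fixed noise, the map $(\theta,\xi)\mapsto\theta-\gamma(f'(\theta)+\xi+\eps)$ is Lipschitz, jointly concave, and nondecreasing in $\theta$. The round map $\mathcal R(x,\xi_1,\dots,\xi_N)$ of Equation~\eqref{eq:control} is therefore Lipschitz, jointly concave, and nondecreasing in $x$.

Let $u$ be concave, nondecreasing, and Lipschitz. Then $\E u(\mathcal R(x,\xi))$ is concave in $\xi$. It is also invariant under permutations of the controls, because the clients share a noise law. The cyclic shifts of a zero-sum $\xi$ average to zero, so
\[
\E u(\mathcal R(x,\xi))\le\E u(\mathcal R(x,0))=:(\mathcal Ku)(x).
\]
Here $\mathcal K$ is the \FedAvg{} transition operator, and $\mathcal Ku$ is again concave, nondecreasing, and Lipschitz. Conditioning on the past gives $\E u(x_{t+1})\le\E(\mathcal Ku)(x_t)$. Iterating from $u(x)=x$ proves the first claim.

For the second claim we use \cite[Theorem~4.2]{tp} in dimension one. It assumes that $f\in C^5$ is strongly convex with bounded derivatives of orders two to five, that $x^\star=0$, and that the additive noise is bounded with variance $\Sigma$. For fixed $H\ge2$ and small $\gamma$, it gives the stationary \FedAvg{} mean as
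\[
-\frac{\gamma}{N}\,\frac{f'''(0)\Sigma}{4f''(0)^2}
-\gamma^2\,\frac{H-1}{4}\,\frac{f'''(0)\Sigma}{f''(0)}
+O\Bigl(\frac{\gamma^2}{N}+\gamma^3\Bigr),
\]
uniformly in $N\ge2$. Our example satisfies these assumptions, with $f'''\ge0$, $f''(0)=2\mu$, $f'''(0)=Q$, and $\Sigma=\sigma^2$. The first term is negative and absorbs $O(\gamma^2/N)$ for small $\gamma$. By contraction, $\E x_t^{\FedAvg}$ converges to the stationary mean, which finishes the proof.
\end{proof}

\subsection{Proof of the extension to general fields}
\label{app:fields}

\begin{proof}[Proof of Proposition~\ref{prop:fields}]
\emph{Upper bound.}
For $2\gamma L\le1$, we have $\|I-2\gamma Dv\|\le1-2\gamma\mu$. The \FedAvg{} mean map is thus a contraction with factor $(1-2\gamma\mu)^H\le1-\tau\mu$. The proof of Equation~\eqref{eq:L2} applies with step $2\gamma$ and $H$ steps, and gives Equation~\eqref{eq:V} with $K=8$. From $x^\star$, it gives $\E\|\delta_h\|^2\le4\gamma^2\sigma^2h$. Linearizing $v$ at $x^\star$ yields
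\[
\|F(x^\star)-x^\star\|\le2\gamma\sum_{h<H}\frac Q2\,\E\|\delta_h\|^2\le2Q\sigma^2\gamma^3H^2.
\]
Division by $\tau\mu$ bounds $\|b\|$.

\emph{Lower bound.}
Use the normalization and notation of Appendix~\ref{app:lower}, but set $\alpha=r/R$. Let $f_m^0$ be the objective in Equation~\eqref{eq:fm} without $G$; its Hessian lies between $2\mu I$ and $LI$. Define
\[
\Psi(y)=\sum_{k\ge0}r_k\Phi(y/r_k),\qquad
v_m(z)=\nabla f_m^0(z)+a\alpha\,\kappa(\|z\|^2/R^2)\,\Psi(y(z))\,e_0.
\]
Equation~\eqref{eq:Phi} and the summation in Lemma~\ref{lem:G} give $\|\nabla\Psi\|\le CH$ and $\|\nabla^2\Psi\|\le C/r$. Also $\Psi$ vanishes near $0$. The added term therefore has Jacobian at most $C\alpha H\le CQ\le\mu$, and second derivative at most $C\alpha(1/r+H/R)\le C/R$. Hence $(v_m,\nu)\in\cP'$ for large $C_2$ and $C_0$.

We have $\Psi(y)=\sum_i\phi(y_i)$ whenever at most $H$ coordinates satisfy $|y_i|\ge r/2$. Equation~\eqref{eq:answer} thus holds with $\Delta_k=0$, and no bound on $w(q_k)$ is needed. That bound and the estimate of $\Delta_k$ were the only uses of the factor $1/\rho$ in $\alpha$ after Lemma~\ref{lem:regular}. In particular, $m^2+1/M\le1/H$ and $\sqrt M\alpha\le CQ$ still hold. The symmetries and the zeros of the fields have the same form as before. Lemmas~\ref{lem:span}--\ref{lem:response} and the fixed-point argument therefore give
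\[
\beta\ge\frac{\alpha}{4\mu}=\frac{cQ}{\mu H\sqrt K}.
\]
Restoring the units proves the claim.
\end{proof}

\end{document}
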